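# A Short Convergence Proof for a Smooth Saddle Point Vector Field

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short and elementary proof of the convergence theorem of Dürr and Ebenbauer for their smooth saddle point vector field. The proof rests on one Lyapunov inequality and yields more than the original statement. Suppose that the objective and the constraints are convex and twice continuously differentiable, that the objective has a positive definite Hessian and grows superlinearly, and that the Lagrangian has a saddle point. Then every trajectory with positive initial multipliers converges to a saddle point. Neither analyticity nor uniqueness of the saddle point is needed for this.**

## I. INTRODUCTION

This paper is concerned with convex programs

$$\inf_x f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m, \tag{1}$$

where $f,g_i:\mathbb R^n\to\mathbb R$, and with their Lagrangian

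$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_i g_i(x). \tag{2}$$

A point $(x^*,\lambda^*)$ of $\mathcal Z=\mathbb R^n\times\mathbb R^m_+$ is a saddle point if

$$L(x^*,\lambda)\le L(x^*,\lambda^*)\le L(x,\lambda^*)\quad\text{for all }(x,\lambda)\in\mathcal Z. \tag{3}$$

The classical flow of Arrow, Hurwicz and Uzawa [2] seeks such a point by gradient descent in $x$ and projected gradient ascent in $\lambda$. To avoid the discontinuity caused by the projection, Dürr and Ebenbauer [4] introduced the system

$$\dot x=-\nabla L(x,\lambda)-\nabla^2L(x,\lambda)^{-1}\sum_{i=1}^m\lambda_i g_i(x)\nabla g_i(x), \tag{4a}$$

$$\dot\lambda_i=\lambda_i g_i(x),\quad i=1,\dots,m, \tag{4b}$$

where $\nabla$ and $\nabla^2$ act on $x$. Their main theorem, restated as Theorem 2 below, concerns analytic, strictly convex problems that satisfy a Hessian condition, growth conditions and Slater's condition, and that have a unique saddle point. It says that solutions with positive initial multipliers approach one of finitely many components of the equilibrium set, that the saddle point is asymptotically stable, and that the other components are unstable.

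The proof in [4] obtains boundedness from four lemmas on the minimizer of a perturbed Lagrangian. It then combines a theorem on height functions [3], Łojasiewicz's structure theorem for analytic sets, Chetaev's instability theorem, and a stability theorem for semidefinite Lyapunov functions [10]. We know of no other proof for (4) with nonlinear constraints.

Our proof adds two known functions. One is $\|\nabla L\|^2$, whose decrease along (4) was shown in [4]. The other is Volterra's logarithmic function of the multipliers, a standard Lyapunov function for Lotka–Volterra systems [8] and for entropic gradient flows [1].

The closest related work pairs (4b) with other $x$-dynamics. Variants of (4) for affine constraints are studied in [5] and [6], and according to [4] a single Lyapunov function suffices in [6] for linear programs. Plain gradient descent in $x$ is treated in [7] and [11], and a related mirror ascent flow in [12]. As we recall it, the logarithmic function is already used in this line of work, together with $\|x-x^*\|^2$, and we claim no novelty for applying it to (4b).¹ The step supplied here is that, for (4), a multiple of $\|\nabla L\|^2$ absorbs the only indefinite term in the derivative of the logarithmic function. This has three consequences.

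Firstly, boundedness, convergence and stability all follow from one inequality. None of the lemmas of [4] is used, nor any of the four theorems listed above, nor an invariance principle.

Secondly, solutions with positive initial multipliers converge to a saddle point, whereas [4] leaves room for convergence to another component. Instability of the other components is then immediate. Their number is bounded by a short convexity argument.

Finally, fewer assumptions are needed. We keep the positive definite Hessian and the superlinear growth of $f$ and the existence of a saddle point. The constraints need only be convex and $C^2$.

Section II fixes the terminology and restates the theorem of [4]. Section III contains the proof, Section IV gives examples, and Section V closes the paper.

¹ References [5] and [7] are described from memory, and [6] as reported in [4]. No proof below depends on them.

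## II. BACKGROUND

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb R^m_+$ and $\mathbb R^m_{++}$ for the vectors with nonnegative and positive entries, and $z=(x,\lambda)$. Inequalities between symmetric matrices refer to the semidefinite order.

A solution is always a maximal solution in forward time. We use two textbook facts about a vector field that is continuous on an open set [9, Ch. II]. A solution exists for every initial condition, and a solution that stays in a compact subset of that open set is forward complete, i.e. defined for all $t\ge0$. Our statements apply to every solution, so uniqueness of solutions is not required.

As in [4], the state space is $\mathcal Z$. A closed set $A\subseteq\mathcal Z$ is *stable* if for every $\epsilon>0$ there is a $\delta>0$ such that all solutions starting in $\mathcal Z$ within distance $\delta$ of $A$ stay within distance $\epsilon$ of $A$. Otherwise it is *unstable*. A stable point is *asymptotically stable* if all solutions starting in $\mathcal Z$ sufficiently near it converge to it.

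From optimization theory we need only the KKT conditions [14, Thm. 28.3].

*Theorem 1:* Let $f,g_i$ be convex and $C^1$. A point $(x,\lambda)\in\mathcal Z$ is a saddle point if and only if

$$\nabla L(x,\lambda)=0,\qquad \lambda_i g_i(x)=0,\qquad g_i(x)\le0,\qquad i=1,\dots,m. \tag{5}$$

In that case $x$ solves (1).

Omitting the last condition in (5) gives the equilibria of (4),

$$E=\{(x,\lambda)\in\mathcal Z:\ \nabla L(x,\lambda)=0,\ \lambda_i g_i(x)=0,\ i=1,\dots,m\}. \tag{6}$$

In [4] the condition $\nabla L(x,\lambda)=0$ is written in the equivalent form $x=\bar x(\lambda)$, where $\bar x(\lambda)$ minimizes $L(\cdot,\lambda)$. The result to be proved is the following.

*Theorem 2 ([4, Thm. 3]):* Assume that

- (A1) $f$ and all $g_i$ are $C^2$ and strictly convex, and $\nabla^2f(x)>0$ for all $x$;
- (A2) each $g_i$ has a minimum, and so does $f(x)-c^\top x$ for each $c\in\mathbb R^n$;
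- (A3) some $\tilde x$ satisfies $g_i(\tilde x)<0$ for all $i$.

Assume also that $f$ and all $g_i$ are analytic and that $L$ has a unique saddle point $z^*$. Then each solution of (4) starting in $\mathbb R^n\times\mathbb R^m_{++}$ converges to one connected component of $E$. There are finitely many components. One of them is $E_0=\{z^*\}$, which is asymptotically stable, and all others are unstable.

## III. MAIN RESULTS

Throughout this section we use only the following part of the hypotheses of Theorem 2.

*Assumptions:*

- (B1) $f$ and all $g_i$ are $C^2$ and convex, and $\nabla^2f(x)>0$ for all $x$.
- (B2) $f(x)-c^\top x$ is bounded below for each $c\in\mathbb R^n$.
- (B3) $L$ has a saddle point.

Abbreviate $p=\nabla L(x,\lambda)$ and $H=\nabla^2L(x,\lambda)$. On $\mathcal Z$ we have $H\ge\nabla^2f(x)>0$. Hence $L(\cdot,\lambda)$ is strictly convex for $\lambda\in\mathbb R^m_+$, and the right-hand side of (4) is continuous on an open set containing $\mathcal Z$. We begin with three observations.

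Firstly, (4b) gives

$$\lambda_i(t)=\lambda_i(0)\exp\int_0^t g_i(x(\tau))\,d\tau, \tag{7}$$

so positive multipliers stay positive and zero multipliers stay zero.

Secondly, as in [4], substituting (4) into $\dot p=H\dot x+\sum_i\dot\lambda_i\nabla g_i(x)$ gives

$$\dot p=-Hp,\qquad \frac{d}{dt}\|p\|^2=-2p^\top Hp\le0. \tag{8}$$

Thirdly, let $b>0$ and apply (B2) with $c$ equal to $\pm b$ times each coordinate vector. This gives $f(x)\ge b\max_j|x_j|-C_b$ with a constant $C_b$. Since $b$ is arbitrary and $g_i(x)\ge g_i(0)+\nabla g_i(0)^\top x$, it follows that

$$L(x,\lambda)/\|x\|\to\infty\quad\text{as }\|x\|\to\infty, \tag{9}$$

uniformly for $\lambda$ in bounded subsets of $\mathbb R^m_+$.

Now fix any saddle point $z^*=(x^*,\lambda^*)$ and put $e=x-x^*$. By (3), the gap $G=L(x,\lambda^*)-L(x^*,\lambda)$ satisfies

$$G\ge L(x,\lambda^*)-L(x^*,\lambda^*)\ge0 \tag{10}$$

on $\mathcal Z$. Convexity of $L(\cdot,\lambda)$ gives

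$$L(x,\lambda)\le L(x^*,\lambda)+\|p\|\,\|e\|. \tag{11}$$

Let $\mathcal X=\{(x,\lambda)\in\mathcal Z:\lambda_i>0\text{ whenever }\lambda_i^*>0\}$. This set is a neighborhood of $z^*$ in $\mathcal Z$, it contains $\mathbb R^n\times\mathbb R^m_{++}$, and it is forward invariant by (7). For a constant $\kappa>0$, define on $\mathcal X$

$$V(x,\lambda)=U(\lambda)+\kappa\|p\|^2,\qquad U(\lambda)=\sum_{i=1}^m\Big(\lambda_i-\lambda_i^*-\lambda_i^*\ln\frac{\lambda_i}{\lambda_i^*}\Big), \tag{12}$$

where the $i$-th summand means $\lambda_i$ if $\lambda_i^*=0$. Lemma 1 shows that $V$ is positive definite and proper, and Lemma 2 shows that it decreases for a suitable $\kappa$.

*Lemma 1:* Under (B1)–(B3), for every $\kappa>0$ the function $V$ is continuous and nonnegative on $\mathcal X$ and vanishes exactly at $z^*$. The sets $\Omega_r=\{z\in\mathcal X:V(z)\le r\}$ are compact.

*Proof:* The $i$-th summand of $U$ is nonnegative and vanishes exactly at $\lambda_i^*$. It tends to infinity as $\lambda_i\to\infty$, and also as $\lambda_i\to0$ if $\lambda_i^*>0$. Thus $V=0$ means $\lambda=\lambda^*$ and $p=0$, which is equivalent to $z=z^*$ by strict convexity.

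Moreover, $\{U\le r\}$ is compact, so $\Omega_r$ is closed, and $\lambda$ and $p$ are bounded on it. By (11), $L(x,\lambda)\le C(1+\|x\|)$ on $\Omega_r$ for some constant $C$. By (9), $x$ is bounded on $\Omega_r$ as well. ■

*Lemma 2:* Under (B1)–(B3), for every $a>0$ there is a $\kappa>0$ such that

$$\dot V\le-D,\qquad D:=\tfrac12G+\kappa\,p^\top Hp, \tag{13}$$

along every solution that starts in $\mathcal X$ with $\|p(0)\|\le a$. The function $D$ is continuous and nonnegative on $\mathcal Z$, and it vanishes only at saddle points.

*Proof:* By (4b) and (11),

$$\dot U=\sum_{i=1}^m(\lambda_i-\lambda_i^*)g_i(x)=L(x,\lambda)-L(x,\lambda^*)\le\|p\|\,\|e\|-G.$$

By (8), $\dot V\le\|p\|\,\|e\|-G-2\kappa\,p^\top Hp$, and $\|p\|\le a$ for as long as the solution exists. It therefore suffices to find $\kappa$ such that

$$\|p\|\,\|e\|\le\tfrac12G+\kappa\,p^\top Hp\quad\text{at all points of }\mathcal Z\text{ with }\|p\|\le a. \tag{14}$$

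By (9) and (10) there is an $R>0$ such that $G\ge2a\|e\|$ whenever $\|e\|>R$. At such points (14) holds for every $\kappa>0$.

On the compact ball $\|e\|\le R$ we have $\nabla^2f\ge\mu I$ for some $\mu>0$. There $H\ge\mu I$, and Taylor's formula for $L(\cdot,\lambda^*)$ at its minimizer $x^*$, together with (10), gives $G\ge\frac\mu2\|e\|^2$. Hence

$$\|p\|\,\|e\|\le\frac\mu4\|e\|^2+\frac1\mu\|p\|^2\le\frac12G+\frac1{\mu^2}\,p^\top Hp .$$

This proves (14) with $\kappa=\mu^{-2}$.

Continuity of $D$ is clear, and $D\ge0$ by (10). If $D=0$, then $p=0$ and $G=0$. By (10) and strict convexity, $x=x^*$, and then $G=0$ reads $L(x^*,\lambda)=L(x^*,\lambda^*)$. So $\lambda$ maximizes $L(x^*,\cdot)$ on $\mathbb R^m_+$, while $p=0$ says that $x^*$ minimizes $L(\cdot,\lambda)$. Thus $(x,\lambda)$ is a saddle point. ■

The two lemmas lead directly to the main result.

*Theorem 3:* Let (B1)–(B3) hold.

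1. Every solution of (4) starting in $\mathbb R^n\times\mathbb R^m_{++}$ is forward complete and converges to a saddle point.
2. Every saddle point is stable. If there is only one, it is asymptotically stable.
3. The set $E$ has at most $2^m$ connected components. One of them is the set $E_0$ of saddle points, and all others are unstable.

*Proof:* *Step 1 (stability).* Take $\kappa$ from Lemma 2 with $a=1$, and let $\epsilon>0$. The compact sets $\Omega_r$ decrease to $\{z^*\}$ as $r\downarrow0$, so some $\Omega_r$ with $r>0$ lies in the open $\epsilon$-ball around $z^*$. All points of $\mathcal Z$ sufficiently near $z^*$ belong to $\Omega_r$ and satisfy $\|p\|\le1$. By (13), solutions starting at such points stay in $\Omega_r$. Hence $z^*$ is stable. Since $z^*$ was arbitrary, every saddle point is stable.

*Step 2 (convergence).* Let $z(t)$ be a solution starting in $\mathcal X$, and take $\kappa$ from Lemma 2 with $a>\|p(0)\|$. By (13), the solution stays in the compact set $\Omega_{V(z(0))}$. So it is forward complete, and

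$$\int_0^\infty D(z(t))\,dt\le V(z(0)).$$

Hence there are times $t_k\to\infty$ with $D(z(t_k))\to0$. Passing to a subsequence, $z(t_k)$ converges to some $\hat z\in\mathcal Z$. Then $D(\hat z)=0$, so $\hat z$ is a saddle point. It is stable by Step 1 and the solution comes arbitrarily close to it, so $z(t)\to\hat z$. (This is the familiar closing argument for Fejér monotone trajectories, cf. [13].)

This proves statement 1. If $z^*$ is the only saddle point, it attracts its neighborhood $\mathcal X$, which completes statement 2.

*Step 3 (components).* Let $(x,\lambda)$ and $(y,\nu)$ be points of $E$ with $\{i:g_i(x)=0\}=\{i:g_i(y)=0\}$. Both $\lambda$ and $\nu$ vanish outside this index set. If $x\ne y$, then strict convexity gives

$$f(x)=L(x,\lambda)<L(y,\lambda)=f(y),$$

and by symmetry $f(y)<f(x)$, a contradiction. So $x$ takes at most $2^m$ values on $E$.

For each such value $\xi$, the set $E^\xi=\{(x,\lambda)\in E:x=\xi\}$ is closed and convex, because the equations in (6) are affine in $\lambda$. These finitely many sets are at positive distance from each other, so they are the components of $E$.

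By Theorem 1, every saddle point lies in $E$, and its $x$-part solves (1) and so equals $x^*$ by strict convexity of $f$. Conversely, every point of $E^{x^*}$ satisfies (5), because $x^*$ is feasible. Thus $E^{x^*}=E_0$.

*Step 4 (instability).* Let $E^\xi$ be a component with $\xi\ne x^*$. Every neighborhood of every point of $E^\xi$ meets $\mathbb R^n\times\mathbb R^m_{++}$. Solutions starting there satisfy $x(t)\to x^*$ by Steps 2 and 3, so their distance from $E^\xi$ eventually exceeds the fixed number $\frac12\|\xi-x^*\|$. Hence $E^\xi$ is unstable. ■

*Proof of Theorem 2:* (A1) and (A2) imply (B1) and (B2), and uniqueness of the saddle point gives (B3) with $E_0=\{z^*\}$. Theorem 3 now yields every assertion, and the component to which the solutions converge is always $E_0$. ■

We add three comments on the result.

First, [4] regards convergence to an unstable component as unlikely but possible. Theorem 3 excludes it for positive initial multipliers. If the saddle point is unique, Step 2 and (7) show that its region of attraction in $\mathcal Z$ is exactly $\mathcal X$.

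Second, the weight $\kappa$ belongs to the proof and not to the vector field, so its dependence on $a$ does not restrict the initial conditions. If $\nabla^2f\ge\mu I$ on all of $\mathbb R^n$ for some $\mu>0$, the case distinction in Lemma 2 disappears and $\kappa=\mu^{-2}$ serves for all solutions in $\mathcal X$.

Finally, Theorem 3 allows affine constraints, which (A1) and (A2) exclude. It does not cover linear objectives, for which [4] proposes a different vector field.

## IV. EXAMPLE

Consider first the problem simulated in [4], with

$$f=(x_1-1)^2+(x_2-2)^2,\qquad g_1=(x_1-1)^2+x_2^2-2,\qquad g_2=(x_1+1)^2+x_2^2-2 .$$

Solving the equations in (6) shows that $E$ consists of the three points $(x_1,x_2;\lambda_1,\lambda_2)$ given by

$$(1,2;\,0,0),\qquad(1,\sqrt2;\,\sqrt2-1,0),\qquad(0,1;\,0,1).$$

Only the last has a feasible $x$, so it is the unique saddle point. Since $\nabla^2f=2I$, the Lyapunov function is

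$$V=\lambda_1+\lambda_2-1-\ln\lambda_2+\tfrac14\|\nabla L(x,\lambda)\|^2 .$$

A solution in $\mathcal Z$ converges to the saddle point if and only if $\lambda_2(0)>0$.

The bound $2^m$ in Theorem 3 is attained. For $n=m$, $f=\frac12\|x\|^2$ and $g_i=1-x_i$, the set $E$ consists of the points with $x=\lambda\in\{0,1\}^m$.

Lastly, stability in Theorems 2 and 3 has to be understood relative to $\mathcal Z$. The scalar problem with $f=x^2/2$ and $g_1=x+x^2/2$ satisfies all hypotheses of Theorem 2, with $z^*=(0,0)$. The curve $x=-\lambda/(1+\lambda)$, $\lambda>-1$, on which $p=0$, is invariant, and on it

$$\dot\lambda=-\frac{\lambda^2(2+\lambda)}{2(1+\lambda)^2}.$$

Small negative multipliers therefore move away from zero.

## V. SUMMARY AND FUTURE WORK

We proved the theorem of Dürr and Ebenbauer from the single inequality (13) and a count of active sets. Under (B1)–(B3), the same argument shows that every solution of (4) with positive initial multipliers converges to a saddle point.

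The growth condition (B2) enters only through (9), and we do not know whether it can be dropped. It would also be interesting to find a counterpart of (12) for the semidefinite matrix multipliers suggested in [4].
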